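# The Partner Units Configuration Problem: Five Partners for Planar Inputs of Slow Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the partner units problem (PUP), indicators and sensors must be placed on units of limited capacity so that each unit has only few partner units. The problem is known to be hard, but little is known about which inputs can be configured at all. We study this question for input graphs that exclude a fixed minor, such as planar graphs, with no limit on the number of units. First, we give a polynomial-time algorithm that respects the capacity exactly and uses a number of partners polynomial in the optimum. Second, there is an ε > 0, depending only on the excluded minor, such that five partners and capacity 2u suffice whenever every ball of radius r has at most $u2^{\varepsilon r}$ elements. Four partners suffice if, in addition, every sensor serves at most two indicators. Both numbers are optimal, already for planar inputs of growth $O(r^4)$.

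## 1 Introduction

The partner units problem (PUP, Falkner et al. (2010)) comes from the configuration of railway safety and surveillance systems. A bipartite graph records which indicators need data from which sensors. Each of these elements is attached to a unit, which holds at most UCAP elements of each kind. If two communicating elements sit on different units, these units become partners. A unit may have at most IUCAP partners. The benchmarks derived from industrial instances use IUCAP = 2 and IUCAP = 4.

Aschinger et al. (2011) gave a polynomial-time algorithm for connected inputs with IUCAP = 2 and fixed UCAP. Teppan and Friedrich (2013) reduced bin packing to the cases with fixed IUCAP ≥ 3 and a limited supply of units (see also Teppan et al. (2016)). Teppan (2017) showed NP-completeness without that limit. Nevertheless, Teppan and Friedrich report that human experts often configure large instances easily, and that their heuristic QuickPup solves the benchmark instances in milliseconds.

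This leaves three questions open:

1. Which property of a layout makes it solvable?
2. Is there an efficient algorithm with a guarantee for more than two partners?
3. How many partner connections must a standardized unit have in order to serve arbitrarily large layouts?

We address them for every proper minor-closed class of input graphs, with no limit on the number of units. Let $B(x,r)$ be the set of elements within distance $r$ of $x$. Call an input a *door instance* if every sensor has at most two neighbours, as when indicators are rooms and sensors are doors. Our contributions are:

1. The sizes of balls determine the optimal IUCAP up to a polynomial. If $d^*$ partners are optimal for a given UCAP, we find in polynomial time a solution with the same UCAP and $(d^*+2)^{O(1)}$ partners (Theorem 2).
2. If $|B(x,r)|\le u2^{\varepsilon r}$ for all $x$ and $r$, where $\varepsilon>0$ depends only on the class, then UCAP = $2u$ and IUCAP = 5 suffice. For door instances IUCAP = 4 suffices (Theorem 3).
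3. Neither number can be lowered. With one partner fewer, some planar inputs with $|B(x,r)|=O(r^4)$ need a capacity that grows polynomially with their size (Theorem 1).

Section 2 defines the problem, reviews related results and proves the lower bounds. Section 3 presents the approximation algorithm. Section 4 reduces the number of partners to five and gives the resulting classification.

## 2 Solvability of the PUP

**Definition 1.** An *input* is a finite bipartite graph $G$ whose set $V$ of *elements* is divided into indicators and sensors. For integers $u\ge1$ and $d\ge0$, a *$(u,d)$-solution* is a partition of $V$ into *units* such that:

- every unit contains at most $u$ indicators and at most $u$ sensors;
- every unit is joined by edges of $G$ to at most $d$ other units, its *partners*.

We write $d^*(G,u)$ for the least $d$ that admits a $(u,d)$-solution.

Components can be configured separately, so we assume that $G$ is connected and has an edge. Its distance function is $\rho$. Maximum degree is denoted by $\Delta$.

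At most $(d+1)^r$ units lie within $r$ steps of a given unit. Hence a $(u,d)$-solution forces

$$|B(x,r)|\le 2u(d+1)^r. \tag{1}$$

This extends the degree bound of Aschinger et al. (2011) to all radii. Our aim is a converse.

The closest results we know come from graph theory. Solutions are quotient networks in the sense of Fishburn and Finkel (1982). Distel and Wood (2022) partition every graph of treewidth below $k$ and maximum degree $\Delta$ into parts of size at most $18k\Delta$, arranged along a tree of degree at most $6\Delta$. There the capacity grows with the treewidth, and the number of partners grows with $\Delta$. Krauthgamer and Lee (2007) embed graphs of growth $r^k$ into grids with diagonals of dimension $O(k\log k)$, whose degree grows with $k$. In Theorem 3 the number of partners depends on none of these quantities.

We begin by showing that slow growth does not suffice for four partners. For a vertex set $K$ in a graph, let $\partial K$ be the set of edges with exactly one end in $K$.

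**Lemma 1.** *Let $(d,\ell)$ be $(4,1)$ or $(3,2)$. Let $H$ be a possibly infinite graph with $\Delta(H)\le d$ in which every cycle is a sum modulo 2 of cycles of length at most $2\ell+2$. Suppose that $K$ and its complement are both connected and that $0<|\partial K|<\infty$. Let $W$ be the set of vertices at distance less than $\ell$ from an end of an edge of $\partial K$. Then*

$$|\partial(K\cup W)|+|\partial(K\setminus W)|\le 2|\partial K|+6 .$$

*Proof.* Call a cycle short if its length is at most $2\ell+2$. We claim that $\partial K$ can be ordered so that every edge after the first lies on a short cycle with an earlier one. Otherwise $\partial K$ splits into two nonempty parts such that no short cycle meets both. Each part then meets every short cycle, and hence every cycle, in an even number of edges. But both sides of the cut are connected, so some cycle contains exactly one edge of each part. This proves the claim.

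The two cuts in the statement are disjoint subsets of $\partial W$. Moreover $|\partial W|\le\beta(W):=d|W|-2e(W)$, where $e(W)$ counts the edges inside $W$. We build $W$ by processing the cut edges in order. The first edge gives $\beta\le8$. It suffices to show that each later edge $e$ adds at most 2. Let $Z$ be a short cycle through $e$ and an earlier edge $e'$.

*Case $d=4$.* If an end of $e$ is already present, we add at most one vertex, and it has a neighbour in the set. Otherwise $e$ and $e'$ are opposite edges of a 4-cycle, and we add two vertices and at least three edges. In both cases $\beta$ grows by at most 2.

*Case $d=3$.* A new vertex with a neighbour in the set adds at most 1. If $e$ and $e'$ share an end, at most two such vertices are needed. Otherwise at most two vertices of $Z$ are missing, and each is an end of $e$ or adjacent to one. Add them first. This adds nothing, or one vertex and at least two edges, or two vertices and at least three edges, so $\beta$ does not grow. Each end of $e$ then has at most one missing neighbour. □

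Both the lower and the upper bounds use the following structure.

**Definition 2.** Let $Z$ be an even cycle with a set of *corners*, pairwise at distance at least 3 along $Z$. Let $Z'$ be a new cycle obtained by contracting every corner together with its two neighbours. We require $|Z'|\ge4$ and write $x'$ for the image of $x$. The *ring* consists of the outer cycle $Z$, the inner cycle $Z'$, and a *spoke* $xx'$ for every vertex $x$ of $Z$ that is not a corner.

A ring is a bipartite annulus of quadrilaterals. It has a face $xyy'x'$ for each edge $xy$ of $Z$ without a corner, and a face $avba'$ for each corner $v$ with neighbours $a,b$. An outer vertex has at most one spoke, and an inner vertex has one or two.

**Theorem 1.** *There are arbitrarily large planar inputs, with $|B(x,r)|=O(r^4)$ uniformly for $r\ge1$, for which every $(u,4)$-solution has $u=\Omega(|V|^{1/12})$. The same holds for planar door instances and $(u,3)$-solutions.*

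*Proof.* **The inputs.** Take cycles $C_0,\dots,C_{2N}$ with $|C_0|=4$, where $C_j$ and $C_{j-1}$ are the outer and inner cycle of a ring. If $j$ is $4\cdot2^i$, $5\cdot2^i$ or $6\cdot2^i$ for some $i\ge0$, every fourth vertex of $C_j$ is a corner, so that $|C_j|=2|C_{j-1}|$. The other rings have no corners. The resulting graph $F_N$ is a quadrangulated disc, and hence bipartite. We have $\max(j,j^3/64)\le|C_j|=O(j^3+1)$, so $F_N$ has $\Theta(N^4)$ vertices.

Consider a ball of radius $r$ centred on $C_j$. If $r\ge j/2$, it lies in $C_0\cup\dots\cup C_{3r}$ and has $O(r^4)$ vertices. Otherwise it spans at most six rings with corners. Project it to the innermost cycle that it meets by iterating $x\mapsto x'$. The image has at most $2r+1$ vertices, each with at most $3^6$ preimages on each cycle. So the ball has $O(r^2)$ vertices.

For $(d,\ell)=(4,1)$ let $G=F_N$. For $(d,\ell)=(3,2)$ add a diagonal to every bounded face, make all vertices indicators, and subdivide every edge by a sensor. This is a door instance with the same orders of size and growth. We regard paths and cycles of $F_N$ as paths and cycles of $G$. In both cases all bounded faces have length $2\ell+2$.

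Call $C_N,\dots,C_{2N}$ the *outer cycles*. Following spokes outward gives $|C_j|$ disjoint *radial paths* from $C_j$ to $C_{2N}$. Their first vertices are within distance $\ell(2j+2)$ of a fixed vertex $x_0$ of $F_N$ on $C_0$.

**Unfolding a solution.** Take a $(u,d)$-solution and its graph of units. Attach a disc to every cycle of length at most $2\ell+2$, and let $H$ be the 1-skeleton of the universal cover. Then $H$ satisfies the hypothesis of Lemma 1. The bounded faces of $G$ map to contractible closed walks, so the assignment of elements to units lifts to a map $\varphi:V\to V(H)$. Adjacent elements have equal or adjacent images, and every vertex has at most $2u$ preimages.

**Cuts grow at most quadratically.** Put $j=2000u$ and $r^*=2j+2$. Suppose for a contradiction that

$$N>36u(r^*+1)(r^*+2). \tag{2}$$

Call $K\subseteq V(H)$ an *$r$-set* if it contains the ball of radius $\ell r$ around $\varphi(x_0)$ and avoids the image of some outer cycle. Let $\mu_r$ be the least value of $|\partial K|$ over all $r$-sets, and put $\mu_{-1}=0$. Since $2u\le N$, the set $\{\varphi(x_0)\}$ is a 0-set, so $\mu_0\le4$. We claim that

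$$12u\mu_r<N\quad\Longrightarrow\quad \mu_{r+1}+\mu_{r-1}\le2\mu_r+6. \tag{3}$$

Let $K$ attain $\mu_r$. Replace it by its component containing $\varphi(x_0)$. Then add to it all components of its complement, except the one containing the image of the avoided cycle. Neither step enlarges the cut, and now both sides are connected. Let $W$ be as in Lemma 1.

Since $|W|\le6\mu_r$, fewer than $N$ elements map into $W$. Hence the images of some outer cycle and of some radial path from $C_N$ both avoid $W$. Their union is connected and does not cross $\partial K$. It also meets the image of the cycle avoided by $K$, so it lies outside $K\cup W$. The set $K\cup W$ contains all vertices within distance $\ell$ of $K$. It is therefore an $(r+1)$-set.

Every vertex of $W$ is within distance $\ell$ of the complement of $K$. So $K\setminus W$ is an $(r-1)$-set if $r\ge1$. Lemma 1 now gives (3).

By (2), (3) and induction, $\mu_r-\mu_{r-1}\le6(r+1)$ and $\mu_r\le3(r+1)(r+2)$ for all $r\le r^*$.

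**The contradiction.** Take an optimal $r^*$-set. The image of each radial path from $C_j$ starts inside it and later leaves it. So each such path contains an element mapped to the outer end of a cut edge. Therefore

$$j^3/64\le|C_j|\le2u\mu_{r^*}\le6u(2j+3)(2j+4),$$

which is false for $j=2000u$. Thus (2) fails, so $N=O(u^3)$ and $|V|=O(u^{12})$. □

## 3 A Polynomial-Time Approximation Algorithm

We use minor exclusion only through the following property, which expresses Assouad–Nagata dimension at most $n$.

**Definition 3.** Let $c\ge1$ be an integer. A finite metric space is *$(n,c)$-divisible* if for every $s>0$ it has a colouring $\chi_s$ with colours $0,\dots,n$ such that every monochromatic sequence with steps of length at most $s$ has diameter at most $cs$.

**Fact** (Liu (2023), Theorems 1.3 and 1.4 and Section 1.2.3; the dimension bounds are independently due to Distel (2023)). *For every proper minor-closed class there is a $c$ such that its connected members are $(2,c)$-divisible. If the class omits a planar graph, the same holds with $(1,c)$. The colourings can be computed in polynomial time.*

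The algorithm maps the elements into a product of binary trees. Such maps were built from coloured covers by Lang and Schlichenmaier (2005) and Buyalo et al. (2007). Here every element chooses its own scale from the local density, and light clusters share an address. This keeps the capacity proportional to $u$.

In this section $(V,\rho)$ is $(n,c)$-divisible with $n\in\{1,2\}$, and

$$|B(x,r)|\le u2^{\gamma r}\qquad\text{for all }x\in V,\ r\ge0, \tag{4}$$

where $\gamma$ or $1/\gamma$ is a positive integer. We may assume that $u\le|V|$ and $\gamma\le1+\log_2|V|$. Put

$$r_0=\max(1,1/\gamma),\qquad m=u\max(2,2^\gamma),\qquad L=c+2,\qquad \eta=\frac1{16L^3}.$$

The *scale* $R(x)$ is the least integer $r\ge r_0$ with $|B(x,r)|\ge u2^{-\gamma r}$. It satisfies

$$|R(x)-R(y)|\le\rho(x,y),\qquad |B(x,R(x)/2)|\le m. \tag{5}$$

The first inequality holds because $B(y,R(x)+\rho(x,y))$ contains $B(x,R(x))$. The second follows from (4) if $R(x)=r_0$, and from the minimality of $R(x)$ otherwise.

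The next lemma uses the absorption argument familiar from union theorems for asymptotic dimension (Bell and Dranishnikov (2001)).

**Lemma 2.** *There is a family of subsets of $V$, called patches, each with a colour in $\{0,\dots,n\}$ and a centre belonging to it, such that:*

1. *patches of the same colour are disjoint;*
2. *a patch with centre $z$ lies in $B(z,R(z)/2)$;*
3. *for every $x$, some patch contains $B(x,\eta R(x))$.*

*Proof.* Let $\sigma(x)$ be the least number $L^i$, $i\in\mathbb Z$, that is at least $4\eta R(x)$. Thus $\sigma(x)<R(x)/(4L^2)$. Give $x$ the colour $\chi_{\sigma(x)}(x)$. Link $x$ and $y$ if they have the same colour and $\rho(x,y)\le\min(\sigma(x),\sigma(y))$. Call the components of this relation *cells*.

We claim that the cell of $x$ lies in $B(x,R(x)/4)$. Otherwise follow a chain of links from $x$ until it first leaves this ball. The chain stays in $B(x,R(x)/2)$, where $R$ varies by a factor of at most $3\le L$. If $s$ is the least value of $\sigma$ on the chain, the only other possible value is $Ls$.

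A run of consecutive points of value $s$ has diameter at most $cs$, and the steps into and out of it have length at most $s$. Successive points of value $Ls$ are therefore within distance $(c+2)s=Ls$. So these points together have diameter at most $cLs$. The ends of the chain are thus within distance

$$cLs+2(c+1)s\le L^2s<R(x)/4,$$

a contradiction.

For each cell, take the union of the balls $B(x,\eta R(x))$ over its points as a patch, with any point of the cell as centre. Property 3 is immediate, and property 2 follows from the claim and (5). Suppose the balls around two points $x,y$ of the same colour meet, with $R(x)\le R(y)$. Then $\rho(x,y)\le\eta(2R(x)+\rho(x,y))$, so $\rho(x,y)\le4\eta R(x)$ and the points are linked. This gives property 1. □

Let $T$ be a complete binary tree of depth at least 1, with edges of length 1 and with binary words as vertices. Let $X_n$ be the set of points of $T^{n+1}$ in which at least one coordinate is a vertex. We measure distance in $X_n$ by the maximum over the coordinates. So $X_1$ is a graph and $X_2$ is a complex of unit squares.

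Given $f:V\to X_n$ and a graph $H$, call a labelling $\psi:V\to V(H)$ *admissible* if:

- adjacent elements have equal or adjacent labels;
- $\psi(x)=\psi(y)$ implies $\operatorname{dist}(f(x),f(y))\le14$.

**Lemma 3.** *There is a constant $\kappa=\kappa(c)$ for which one can compute a tree $T$ and a map $f:V\to X_n$ such that:*

1. *$\operatorname{dist}(f(x),f(y))\le\kappa\gamma\rho(x,y)$ for all $x,y$;*
2. *every admissible labelling into a graph $H$ yields a solution with at most $m$ elements and at most $\Delta(H)$ partners per unit.*

*Given the colourings $\chi_s$ and the labelling, all steps take polynomial time.*

*Proof.* **Groups.** The *rank* of a patch with centre $z$ is the power of two $t$ with $t\le R(z)<2t$. Then $\gamma t\ge1/2$. By (5) the patch has at most $m$ elements. Each of its elements $x$ is within distance $t$ of $z$ and satisfies

$$t/2\le R(x)\le3t. \tag{6}$$

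For each colour and rank $t$, choose a maximal set of centres at pairwise distance more than $4t$, and call them *anchors*. Assign every patch of this colour and rank to an anchor within distance $4t$ of its centre. Starting from the patches, repeatedly merge two sets with the same anchor if their union has at most $m$ elements. Call the final sets *groups*.

Groups of the same colour are disjoint, and each lies within distance $5t$ of its anchor. For each anchor, all groups but at most one have more than $m/2\ge u$ elements. For every $x$ fix a *home group* $A(x)\supseteq B(x,\eta R(x))$.

**Addresses.** Two groups of the same colour and rank $t$ are *rivals* if their anchors are within distance $136t$. A group and all its rivals lie in a ball of radius $141t$. By (4), at most $2^{141\gamma t}$ of them have more than $u$ elements.

The balls $B(a,R(a))$ around their anchors are disjoint and lie in the same ball. Each has at least $u2^{-2\gamma t}$ elements, so there are at most $2^{143\gamma t}$ anchors. In total, the group and its rivals number at most $2^{145\gamma t}$.

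We can therefore greedily give every group a binary index of length $k=\lceil145\gamma t\rceil$ so that rivals get different indices. The *stem* of the group is the word $1^k0$ followed by the index. Different ranks have different $k$. So if one stem is a prefix of another, the two groups have the same rank and index.

The *address* $w(A)$ of a group $A$ is its stem followed by 14 zeros. Its length is at most $400\gamma t$. Since $R(x)\le r_0+\lceil(\log_2u)/\gamma\rceil$, this is $O(\log|V|)$. Hence a tree $T$ of polynomial size contains all addresses.

**The map.** Put $\Lambda=800\gamma/\eta$. If $x$ lies in a group $A$ of colour $i$, let $f_i(x)$ be the point on the path from the root to $w(A)$ at depth

$$\min\{|w(A)|,\ \Lambda\rho(x,V\setminus A)\},$$

where $\rho(x,\emptyset)=\infty$. If $x$ lies in no group of colour $i$, let $f_i(x)$ be the root. Put $f=(f_0,\dots,f_n)$.

By (6), the coordinate belonging to the home group of $x$ equals the vertex $w(A(x))$. So $f(x)\in X_n$. If $x$ and $y$ share a group of colour $i$, then $f_i(x)$ and $f_i(y)$ are within distance $\Lambda\rho(x,y)$. Otherwise both have depth at most $\Lambda\rho(x,y)$. This gives property 1 with $\kappa=1600/\eta$.

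**The units.** Let $\psi$ be admissible. We first show that

$$\psi(x)=\psi(y)\ \text{ and }\ \rho(x,y)\le42R(x)\quad\Longrightarrow\quad y\in A(x). \tag{7}$$

Let $A(x)$ have colour $i$ and rank $t$. The point $f_i(y)$ is within distance 14 of $w(A(x))$, so it lies in the subtree rooted at the stem of $A(x)$. Hence $y$ lies in a group of the same colour, rank and index. By (6) the two anchors are within distance $5t+126t+5t$. Rivals have different indices, so the two groups coincide. This proves (7).

Write $x\approx y$ if $\psi(x)=\psi(y)$ and some group contains both elements. If that group has rank $t$, then $\rho(x,y)\le10t\le20R(x)$, and so $y\in A(x)$ by (7). Thus $y\approx x\approx z$ implies $y,z\in A(x)$, and $\approx$ is an equivalence relation. Its classes are our units. Each lies in a group and so has at most $m$ elements.

By (7), adjacent elements with the same label share a unit. So the label of any partner of a unit is adjacent in $H$ to the label of that unit. Now let $x\approx y$, and let $x',y'$ be neighbours of $x,y$ with $\psi(x')=\psi(y')$. Then

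$$\rho(x',y')\le20R(x)+2\le20R(x')+22\le42R(x'),$$

so $x'\approx y'$ by (7). Different partners of a unit therefore have different labels, and there are at most $\Delta(H)$ of them. □

**Theorem 2.** *For every proper minor-closed class there are a constant $C$ and a polynomial-time algorithm that, given an input $G$ in the class and an integer $u\ge1$, returns a $(u,d)$-solution with*

$$d\le(d^*(G,u)+2)^C.$$

*More precisely, if $\gamma$ is the least positive integer satisfying (4), then*

$$2^{\gamma-2}-1\le d^*(G,u)\le d\le2^{C\gamma/2}.$$

*Proof.* Write $d^*=d^*(G,u)$. By (1), $|B(x,r)|\le u(2d^*+2)^r$ for all $r$. Hence $2^\gamma\le4(d^*+1)\le(d^*+2)^2$.

Apply Lemma 3 with $n=2$. Obtain $\psi(x)$ by moving each coordinate of $f(x)$ to a nearest vertex. Let $H$ join two vertices of $T^3$ if their distance is at most $\kappa\gamma+1$. Then $\psi$ is admissible and $\Delta(H)\le4^{3(\kappa\gamma+1)}$.

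The resulting units have at most $u2^\gamma$ elements. Split each into at most $2^\gamma$ units of at most $u$ elements. Every new unit has fewer than $2^\gamma(\Delta(H)+1)=2^{O(\gamma)}$ partners. □

The proof does not use bipartiteness. With $\gamma=1$ it gives the following statement.

**Corollary 1.** *Let a graph in a proper minor-closed class satisfy $|B(x,r)|\le u2^r$ for all $x$ and $r$. Then it has a partition into parts of size at most $u$ whose quotient has maximum degree bounded in terms of the class alone.*

## 4 Five Partner Units

For small $\gamma$, the map of Lemma 3 moves very little along each edge. This leaves room to replace $X_2$ by a complex of smaller degree. Square complexes built in this section carry the path metric of unit Euclidean squares.

**Lemma 4.** *For every $T$ one can construct, in time polynomial in $|T|$, a square complex $Y$ and a piecewise linear map $g:X_2\to Y$ such that:*

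1. *$Y$ is a union of squares, and its 1-skeleton $H$ is bipartite with $\Delta(H)\le5$;*
2. *if $\operatorname{dist}(p,q)<1$, then $\operatorname{dist}(g(p),g(q))\le\Lambda_0\operatorname{dist}(p,q)$, for an absolute constant $\Lambda_0$;*
3. *if $\operatorname{dist}(g(p),g(q))\le6$, then $\operatorname{dist}(p,q)\le14$.*

*Proof.* **The complex.** The vertices of $X_2$ have degree at most 9. Replace each by a path of *ports*, one for each incident edge, and join the two ports of every edge. Then subdivide all edges into paths of length 4. The result is a bipartite graph $\Gamma$ of maximum degree 3, in which only ports have degree 3.

For a square $Q$ of $X_2$, let $\Gamma_Q$ be the union of the paths replacing its four vertices and four edges. It consists of a cycle $Z_Q$, of length between 32 and 144, with pendant paths.

Every vertex of $X_2$ lies in at most 27 squares. So we can give each square $Q$ an even number $h(Q)\in\{2,\dots,210\}$ such that intersecting squares get different numbers. Start with the square complex $\Gamma\times[1,210]$. In it the cycles $Z_Q\times\{h(Q)\}$ are pairwise disjoint. Colour its vertices properly black and white, so that ports in even layers are white.

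Fill each of these cycles with a disc as follows. Attach a ring whose corners are the ports of the cycle. Then attach further rings inward, each with one white corner, until the inner cycle has length 4. Fill that cycle with a square. This completes $Y$.

A vertex over a port has at most three neighbours in its layer, two in other layers, and no spoke. Any other vertex in a layer has at most two neighbours in its layer, two in other layers, and one spoke. A vertex inside a disc has two neighbours on its cycle, at most two spokes outward and at most one inward. This proves property 1.

**The map.** Send each vertex of $X_2$ to its first port in layer 1. Send each edge, at constant speed, onto the corresponding path in layer 1. Let $Y_Q$ be the union of $\Gamma_Q\times[1,210]$ and the disc of $Q$. It is contractible and contains the image of the boundary of $Q$. So $g$ extends to a piecewise linear map $Q\to Y_Q$.

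Up to isomorphism there are only finitely many such extension problems, independently of $T$. Fix one solution for each. Then $g$ has a uniform Lipschitz constant on the squares.

Two points $p,q$ at distance less than 1 are joined in $X_2$ by a path of length at most $3\operatorname{dist}(p,q)$. Indeed, let $p_i$ and $q_j$ be vertices. Change the coordinates one at a time, with coordinate $i$ last. If $i=j$, that coordinate needs no change. This gives property 2.

Triangulate $Y$ by drawing both diagonals in every square. We note that

$$\text{disjoint subcomplexes of this triangulation are at distance at least }1/2. \tag{8}$$

To see this, take the piecewise linear function equal to 1 on the vertices of one subcomplex and 0 on all other vertices. Its gradient has length at most 2.

The subcomplexes $Y_Q$ cover $Y$, and two of them meet only if their squares meet. A path of length at most 6 can be cut into 13 steps shorter than $1/2$. By (8), the points $p,q$ in property 3 are therefore joined by a chain of 14 consecutively intersecting squares. Each has diameter 1, which gives property 3. □

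**Theorem 3.** *For every proper minor-closed class there is an $\varepsilon>0$ with the following property. Let $G$ be an input in the class, and let $u$ be an integer with $|B(x,r)|\le u2^{\varepsilon r}$ for all $x$ and $r$. Then one can compute in polynomial time:*

1. *a $(2u,5)$-solution;*
2. *a $(2u,4)$-solution, if $G$ is a door instance;*
3. *a $(2u,3)$-solution, if the class omits a planar graph.*

The capacity is optimal up to a constant factor. A star with $u-1$ leaves satisfies the growth condition and needs capacity at least $(u-1)/6$ with five partners.

*Proof.* Let $\gamma=\varepsilon$ be the reciprocal of a large integer, so that $m=2u$. Take $f$ from Lemma 3 and $g$ from Lemma 4, and put $\hat x=g(f(x))$. By choosing $\varepsilon$ small, we can make $\hat x$ and $\hat y$ as close as we wish whenever $\rho(x,y)\le2$.

In each part we choose a label $\psi(x)$ within distance 3 of $\hat x$. Property 3 of Lemma 4 then gives the second condition for admissibility. By Lemma 3, it remains to check that adjacent elements get equal or adjacent labels in a graph of the stated degree.

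**Part 1.** For a vertex $v$ of $Y$, cut each square at $v$ along the diagonal that misses $v$. The *region* of $v$ is the union of the closed halves containing $v$, and $v$ *owns* the points of its region. Every point has a black owner and a white owner, both within distance 1. The possible owners are:

- for an interior point of a square, the four vertices of that square;
- for an interior point of an edge, its two ends;
- for a vertex, itself and its neighbours.

In each case every black owner is adjacent to every white owner.

Label an indicator $x$ by a black owner of $\hat x$, and a sensor $y$ by a white owner of $\hat y$. If $xy$ is an edge, then $\hat x$ and $\hat y$ are closer than $1/2$. By (8) the two regions meet, so the labels are adjacent in $H$.

**Part 2.** Call the spokes and the edges between layers *rungs*. Direct them inward and toward the higher layer, respectively. Let $H'$ be $H$ without the rungs whose tail is white.

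In $H'$, black vertices keep only outgoing rungs and white vertices keep only incoming ones. A vertex over a port keeps at most one rung. Every other vertex has at most two edges that are not rungs and keeps at most two rungs. Hence $\Delta(H')\le4$.

Call two black vertices *compatible* if they are equal or have a common neighbour in $H'$. Each square loses at most one edge: the square at a corner loses none, because corners are white, and in any other square with rungs their two tails have opposite colours. So the two black vertices of a square are compatible.

For a white vertex $w$, choose a neighbour $b(w)$ as follows. If $w$ lies on the outer or inner cycle of a ring, take a neighbour on that cycle. Otherwise take any neighbour in its layer. Then $b(w)$ is compatible with every neighbour $z$ of $w$ in $H$. Either $w$ is a common neighbour in $H'$, or $wz$ is a deleted rung, in which case $b(w)$ and $z$ lie on a common square.

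For $p\in Y$, let $\alpha(p)=b(w)$ if $p$ is at distance less than $1/4$ from a white vertex $w$. Otherwise let $\alpha(p)$ be a black owner of $p$. We claim that there is an absolute $\theta\in(0,1/4)$ such that $\alpha(p)$ and $\alpha(q)$ are compatible whenever $\operatorname{dist}(p,q)<\theta$.

Suppose first that one of the points, say $p$, is closer than $1/4$ to a white vertex $w$. Then $q$ is closer than $1/2$ to $w$, and so is more than $1/4$ from every other vertex. By (8), each black owner of $q$ also owns $w$. Thus $\alpha(q)$ is a neighbour of $w$ and is compatible with $b(w)$.

Now suppose both points lie outside the open balls of radius $1/4$ around the white vertices. The regions of two black vertices that share no square can meet only in white vertices. After these balls are removed, the two regions are disjoint compact sets. Only finitely many local configurations occur in $Y$, independently of $T$, so their distance has an absolute positive lower bound. If $\theta$ is below this bound, then $\alpha(p)$ and $\alpha(q)$ share a square. This proves the claim.

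Label each indicator $x$ by $\alpha(\hat x)$. The at most two neighbours of a sensor have compatible labels. If two different labels occur, give the sensor a common neighbour of them in $H'$. Otherwise give it the one label that occurs. Every label $\psi(x)$ is within distance 3 of $\hat x$, so this is an admissible labelling into $H'$.

**Part 3.** Apply Lemma 3 with $n=1$. Construct $\Gamma$ and $g$ from the graph $X_1$ as in Lemma 4, and take $Y=H=\Gamma$, which has maximum degree 3. Properties 2 and 3 of Lemma 4 follow as before, with edges in place of squares. Let the region of a vertex be the union of its incident edges. The argument of Part 1 then applies. □

For a class $\mathcal C$, let $p(\mathcal C)$ be the least $d$ with the following property: for every polynomial $q$ there is a $u$ such that all inputs in $\mathcal C$ with $|B(x,r)|\le q(r)$ for all $x,r$ have a $(u,d)$-solution. Put $p(\mathcal C)=\infty$ if there is no such $d$. We can now give the full landscape for this parameter.

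**Corollary 2.** *Let $\mathcal C$ be a minor-closed class containing all trees. Then $p(\mathcal C)$ is as follows.*

| Class $\mathcal C$ | $p(\mathcal C)$ |
|---|---|
| omits some planar graph | 3 |
| contains all planar graphs, but not all graphs | 5 |
| contains all graphs | ∞ |

*Proof.* For every $\varepsilon>0$, every polynomial is bounded by $u2^{\varepsilon r}$ for some $u$. So Theorem 3 gives the upper bounds. Theorem 1 gives the lower bound 5.

For the lower bound 3, take a comb with $M$ teeth of length $M$. It has quadratic growth and diameter $O(M)$. With at most two partners the units form a path or a cycle, so there are $O(M)$ of them. The capacity must then be $\Omega(M)$.

For the last row, place an indicator and a sensor at each point of $\{1,\dots,M\}^k$. Join an indicator and a sensor if their points differ by at most 1 in every coordinate. The growth is at most $2(2r+1)^k$. Consider a $(u,d)$-solution with $u<M$.

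Put a closed unit cube around each point. For each unit, split the union of the cubes of its indicators into connected pieces. No piece meets two opposite faces of the large cube. By Lebesgue's covering theorem, $k+1$ pieces have a common point. They belong to different units, and the sensor of any cube containing that point is adjacent to indicators in all of them. Hence $d\ge k$, and $k$ is arbitrary. □

## 5 Conclusions

On inputs that exclude a fixed minor, and with no limit on the number of units, overfull balls are the only obstruction to the PUP up to a polynomial in the number of partners. When the growth is slow enough, five partners suffice, and four suffice for door instances. Planar examples show that both numbers are exact.

The constants in our constructions are large, so the algorithms are not meant to compete with QuickPup in practice. Two questions remain open. The first is whether the bound in Theorem 2 can be made linear in $d^*$. The second is whether these guarantees can be kept while using close to the minimum number of units.
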